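# One Atom Too Many: A Sharp Threshold for the Unit-Norm Dictionary Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate methods for dictionary learning, including TECU, treat the dictionary update as their easy sub-problem: with the codes fixed, it is least squares over $m$ unit vectors in $\mathbb R^n$. We determine when this is justified. For $m=n$, we prove that the update has at most one non-global second-order critical point. The sign of a determinant detects this point, and one reflection escapes it. With a single additional atom, the update can have exponentially many non-global local minimizers. It is also strongly NP-hard, even when every signal uses at most two atoms. Since semidefinite programming solves the case $m\le n$, the threshold is exact. The same construction shows that least-squares localization from $n+1$ range measurements in $\mathbb R^n$ is NP-hard.

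## Introduction

Many non-convex models in learning and imaging are optimized one block of variables at a time, because each block problem is expected to be much simpler than the whole. The task embedded coordinate update (TECU) of Wang, Liu, Ma and Song (2019) develops this idea by assigning a specialized solver to each block that has favorable structure.

Their first application is $\ell_0$-regularized dictionary learning. Given data $Y\in\mathbb R^{n\times p}$, codes $W\in\mathbb R^{p\times m}$ and the previous dictionary $D^{t-1}$, the dictionary update is

$$
\min_{D\in\mathcal D}\ \tfrac12\|Y-DW^\top\|^2+\tfrac\eta2\|D-D^{t-1}\|^2, \tag{1}
$$

where $\mathcal D$ is the set of $n\times m$ matrices whose columns $d_i$, called atoms, satisfy $\|d_i\|=1$.

Wang et al. regard (1) as efficiently solvable, in contrast with the NP-hard update of the codes. Their convergence proof also treats each accepted update as a global minimizer of (1) with a linear perturbation. Both steps would be routine for the convex constraints $\|d_i\|\le1$. Their model, however, keeps the atoms on spheres.

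We therefore ask *how many atoms a dictionary can have before its update stops being easy*. The answer is exactly $n$. Our contributions are as follows.

1. For $m=n$, problem (1) has at most one non-global second-order critical point, with no genericity assumption. A second-order solver consequently needs at most one restart.
2. For $m=n+1$, problem (1) is strongly NP-hard for every fixed rational $\eta\ge0$. This holds even if the objective is strongly convex and each code has at most two nonzero entries.
3. For $m=n+1$, the number of non-global local minimizers can be exponential in $n$.

| Atoms | Non-global local minimizers, worst case | Approximating the optimal value |
|---|---|---|
| $m<n$ | $0$ (standard) | polynomial time (Beck 2007) |
| $m=n$ | **exactly 1** (Theorem 2) | polynomial time (Beck 2007) |
| $m\ge n+1$ | **at least $2^{\Omega(n)}$** (Theorem 5) | **strongly NP-hard** (Theorem 4) |

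### Related Work

Dictionary learning is NP-hard when the dictionary and the sparse codes are optimized together (Tillmann 2015; Razaviyayn, Tseng and Luo 2015). In (1) the codes are given. Quadratic optimization over products of spheres is also NP-hard, since it contains binary quadratic programming (see Rupnik et al. 2013). For (1), that argument gives hardness at $n=1$, where the ratio $m/n$ is unbounded. Lai, Lim and Ye (2024) and Shu (2026) prove hardness under orthogonality constraints, which (1) does not have.

On the positive side, (1) is a quadratic matrix program of order $n$ with $m$ constraints. Beck (2007) showed that the semidefinite relaxation of such a program is exact when $m\le n$. Wang and Kılınç-Karzan (2022) extended this theory and examined the limits of the relaxation. Theorem 4 shows that, unless P = NP, no polynomial-time method can handle even one more constraint. Our reduction starts from the cubic forms that Nesterov (2003) derived from the theorem of Motzkin and Straus (1965). The new step is to realize them with only $n+1$ atoms.

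Without a linear term, (1) becomes a Burer–Monteiro problem, and the thresholds are quite different. All second-order critical points are then global for $m<2n$ (Boumal, Voroninski and Bandeira 2020), and this range is sharp (O'Carroll, Srinivas and Vijayaraghavan 2022). We borrow the use of rank-one tangent directions from this literature.

Martínez (1994) proved that a quadratic on a single sphere has at most one non-global local minimizer. Ai, Zhang and Yuan (2024) extended this to the generalized trust-region problem, which still has one constraint. Theorem 2 is a counterpart with $n$ coupled constraints, and its proof is different. We know of no earlier result of this kind for (1).

### Preliminaries

Norms and inner products are Frobenius. Up to a constant on $\mathcal D$, the objective of (1) is

$$
F(D)=\tfrac12\langle DA,D\rangle-\langle B,D\rangle,\qquad A=W^\top W,\quad B=YW+\eta D^{t-1}.
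$$

The diagonal of $A$ contributes only a constant. Hence every symmetric $A$ and every $B$ can be realized: take $W=(A+\alpha I)^{1/2}$ with $\alpha$ large and solve for $Y$.

The tangent space at $D$ is $\mathcal T_D=\{V:\langle v_i,d_i\rangle=0\text{ for all }i\}$. Its orthogonal complement is $\{D\Gamma:\Gamma\text{ diagonal}\}$. A point $D\in\mathcal D$ is *critical* if

$$
DS=B\quad\text{for some } S=A+\Lambda \text{ with }\Lambda\text{ diagonal}.
$$

This $S$ is unique, and we call it the multiplier matrix of $D$. Write $[U,V]=\langle US,V\rangle$. Expanding the square gives

$$
F(D')-F(D)=\tfrac12[D'-D,D'-D]\qquad\text{for all }D'\in\mathcal D. \tag{2}
$$

In particular, $D$ is a global minimizer if $S\succeq0$.

A critical point is *second-order* if $[V,V]\ge0$ on $\mathcal T_D$. Every local minimizer has this property. A second-order point that is not a global minimizer is called *spurious*.

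## Dictionary Update with Orientation Control

We first consider $m\le n$, where spurious points have a rigid structure. All proofs are in the supplementary material.

### Structure of Spurious Points

**Proposition 1.** *Let $m\le n$, and let $D$ be a second-order point with $S\not\succeq0$. Then $m=n$, and the following hold.*

*(a) $D$ and $S$ are invertible, and $S$ has exactly one negative eigenvalue.*

*(b) The eigenvalues of $R=BD^\top=DSD^\top$ satisfy $\rho_1<0$ and $\rho_j\ge|\rho_1|$ for $j\ge2$.*

*(c) $\langle D\Gamma S^{-1},D\Gamma\rangle\le0$ for every diagonal $\Gamma$.*

*(d) If $y$ is a unit eigenvector for $\rho_1$, then $F((I-2yy^\top)D)=F(D)+2\rho_1$. Thus $D$ is spurious.*

### Detection and Correction

We have $\det B\det D=\det(DSD^\top)$. This is nonnegative if $S\succeq0$, and negative in the situation of Proposition 1. We obtain an exact test.

**Criterion 1.** *For $m=n$, a second-order point $D$ is a global minimizer if and only if $\det B\det D\ge0$.*

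The test can be attached to any local solver that returns an exact second-order point without increasing $F$.

**Algorithm 1: Square dictionary update**

1. Run the solver from $D^{t-1}$ to obtain $D$.
2. If $\det B\det D\ge0$, return $D$.
3. Compute a unit eigenvector $y$ for the negative eigenvalue of $BD^\top$.
4. Run the solver from $(I-2yy^\top)D$ and return its output.

The next section explains why the second output needs no test.

## Theoretical Analyses

**Theorem 2.** *Let $m=n$. For every symmetric $A$ and every $B$, the function $F$ has at most one spurious point on $\mathcal D$. If it has one, then the global minimizer is unique, and these two dictionaries have determinants of opposite signs.*

Step 4 of Algorithm 1 starts strictly below the only spurious value, so it returns a global minimizer. To prove the theorem, we use the linear map between two supposed spurious points to build a tangent direction of nonpositive curvature at the higher one. A separate argument excludes zero curvature.

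For $m=n+1$, we use the fact that (1) contains the problem of fitting a sphere of prescribed radius $r$ to $n+1$ points:

$$
\min_{c\in\mathbb R^n}\ g_r(c),\qquad g_r(c)=\sum_{i=1}^{n+1}\big(\|c-x_i\|-r\big)^2. \tag{3}
$$

For large $r$, the sphere is nearly a hyperplane close to the points. If many hyperplanes fit equally well, a cubic correction decides between them. We can prescribe this correction.

**Proposition 3.** *Let $P$ be a polynomial in $\ell$ variables, written as a sum of $\tau\ge1$ terms $\pm v_{a_1}v_{a_2}v_{a_3}$, each with three distinct indices. Suppose that each variable occurs in at most $s$ terms. Let $n+1\ge4(\ell s-2\tau)$ and $M=8s(n+1)$.*

*In time polynomial in $n$, one can construct $x_1,\dots,x_{n+1}\in\mathbb Z^n$ with $\sum_ix_i=0$ and $\sum_i\|x_i\|^2\le M^2$ that have the following property. For $r\ge4M$ and a unit vector $v=(v',v'')\in\mathbb R^\ell\times\mathbb R^{n-\ell}$, put*

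$$
H_r(v)=r\Big(\min_{t\ge0}g_r(tv)-4s\Big).
$$

*Then every minimizing $t$ satisfies $|t-r|\le M$, and*

$$
H_r(v)\ \ge\ 24P(v')+r\|v''\|^2-6M^6/r, \tag{4a}
$$

$$
H_r(v)\ \le\ 24P(v')+6M^6/r\qquad\text{if }v''=0. \tag{4b}
$$

Choosing $P$ to encode the cliques of a graph gives hardness.

**Theorem 4.** *Fix a rational $\eta\ge0$. There is a constant $\kappa$ such that, for $m=n+1$, approximating the optimal value of (1) within additive error $n^{-\kappa}$ is NP-hard. This remains true when all of the following hold:*

- *each row of $W$ has at most two nonzero entries, each equal to $\pm1$;*
- *$W^\top W\succeq I$;*
- *the entries of $Y$ and $D^{t-1}$ are ratios of integers bounded by a polynomial in $n$.*

*The same holds for any polynomially bounded, polynomial-time computable $m=m(n)>n$.*

A different choice of $P$ has minimizers indexed by the periodic points of the Fibonacci map on the torus. This gives exponential growth.

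**Theorem 5.** *Let $\varphi=(1+\sqrt5)/2$. For every $m>n$, some instance of (1) has at least $\varphi^{\lfloor(n+1)/16\rfloor}-3$ non-global local minimizers.*

## Consequences for Realistic Tasks

### $\ell_0$-Regularized Dictionary Learning

The analysis of TECU regards an accepted dictionary as a global minimizer of $F(D)-\langle\mathcal E,D\rangle$, where $\mathcal E$ is its first-order residual. For $m<n$, a second-order condition justifies this step. For $m=n$, one must also check Criterion 1 with $B+\mathcal E$ in place of $B$.

For $m>n$, the step cannot be guaranteed efficiently in general. A global minimizer of the perturbed problem is within $2\sqrt m\,\|\mathcal E\|$ of optimal for (1). By Theorem 4, producing one is NP-hard already at an inverse-polynomial residual tolerance. All the dictionaries in the experiments of Wang et al. have $m>n$. Our conclusion concerns global optimality in the worst case, so it is compatible with their observation that ADMM converges quickly on their data.

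### Range-Based Localization

Problem (3) is also least-squares localization with anchors $x_i$ and all measured ranges equal to $r$. Beck, Stoica and Li (2008) showed that fitting *squared* ranges can be done globally and efficiently. The proof of Theorem 4 shows that fitting the ranges themselves is strongly NP-hard with only $n+1$ anchors, when the dimension $n$ is part of the input.

## A Worked Example

The bound in Theorem 2 is attained for every $n$. Take

$$
A=nI-\mathbf 1\mathbf 1^\top,\qquad B=\alpha I-\mathbf 1\mathbf 1^\top,\qquad n-1<\alpha<n.
$$

Then $D=I$ is critical with $S=B$. O'Carroll et al. (2022) use the same kind of matrix, which is not positive semidefinite although its proper principal submatrices are positive definite.

A tangent matrix $V$ has zero diagonal. Applying Cauchy–Schwarz to each row gives $[V,V]\ge(\alpha-n+1)\|V\|^2$, so $I$ is a strict local minimizer. Since $\det B=\alpha^{n-1}(\alpha-n)<0$, it is spurious.

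## Conclusion

The unit-norm dictionary update changes character exactly when the dictionary becomes overcomplete. With $n$ atoms there is at most one spurious point, and a reflection escapes it. With $n+1$ atoms there can be exponentially many, and the problem is strongly NP-hard. Our hard instances have small objective gaps, and the behavior on typical overcomplete data remains open.

---

# Supplementary Material

The proofs appear in the following order:

1. Proposition 1, on the structure of spurious points.
2. Theorem 2, on their uniqueness.
3. Proposition 3, on embedding cubic forms.
4. Theorems 4 and 5, on overcomplete dictionaries.

## Detailed Proof of Proposition 1

Let $z$ be a unit eigenvector of $S$ with eigenvalue $\sigma_1<0$. The space $\mathcal Z=\{wz^\top:w\in\mathbb R^n\}$ has dimension $n$, and $[\cdot,\cdot]$ is negative definite on it. Hence $\mathcal Z\cap\mathcal T_D=\{0\}$. Since $\mathcal T_D$ has codimension $m\le n$, we obtain $m=n$ and

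$$
\mathbb R^{n\times n}=\mathcal T_D\oplus\mathcal Z. \tag{5}
$$

(a) If $D^\top w=0$, then $wz^\top$ is tangent, so $w=0$. Thus $D$ is invertible.

Suppose that $z'\perp z$ is a unit eigenvector of $S$ with eigenvalue $\sigma_2\le0$. Choose $i$ with $z'_i\ne0$. By (5), there is $w$ such that $V=d_iz'^\top+wz^\top$ is tangent. Then $0\le[V,V]=\sigma_2+\sigma_1\|w\|^2$, which forces $w=0$. But now $\langle v_i,d_i\rangle=z'_i\ne0$, a contradiction.

(b) The matrix $R$ is congruent to $S$, so it has exactly one negative eigenvalue. Let $y_1,\dots,y_n$ be orthonormal eigenvectors of $R$. For $j\ge2$, the matrix $\Omega=y_1y_j^\top-y_jy_1^\top$ is skew-symmetric, so $\Omega D$ is tangent. Therefore

$$
0\le[\Omega D,\Omega D]=\operatorname{tr}(\Omega R\Omega^\top)=\rho_1+\rho_j.
$$

(c) Put $U=D\Gamma S^{-1}$. Then $[U,V]=\langle D\Gamma,V\rangle=0$ for every tangent $V$. By (5), choose a tangent $V$ with $U-V\in\mathcal Z$. We get

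$$
0\ge[U-V,U-V]=[U,U]+[V,V]\ge[U,U]=\langle D\Gamma S^{-1},D\Gamma\rangle.
$$

(d) The reflection preserves $D^\top D$, and hence both feasibility and the quadratic part of $F$. It changes the linear part by $2y^\top BD^\top y=2\rho_1$. ∎

## Detailed Proof of Theorem 2

For $n=1$, the set $\mathcal D$ has two points, so at most one is spurious. Let $n\ge2$, and suppose that $D\ne D'$ are both spurious, with $F(D')\le F(D)$. Their multiplier matrices $S,S'$ are not positive semidefinite, so Proposition 1 applies to both. The form $[\cdot,\cdot]$ will always refer to $S$.

Define

$$
L=D'D^{-1},\qquad K=L-I,\qquad N=K^\top K\ne0,\qquad R=BD^\top,\qquad R'=BD'^\top.
$$

The matrix $R'-R=RK^\top$ is symmetric, so

$$
KR=R'-R. \tag{6}
$$

*(Two trace inequalities)* Since $D'-D=KD$, equation (2) gives

$$
\operatorname{tr}(NR)=[KD,KD]=2\big(F(D')-F(D)\big)\le0. \tag{7}
$$

The matrix $\Gamma=S-S'$ is diagonal, and $D'\Gamma=LDS-B=KB$. Apply Proposition 1(c) at $D'$. Since $BS'^{-1}B^\top=R'$, we obtain

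$$
\operatorname{tr}(NR')=\langle KBS'^{-1},KB\rangle\le0. \tag{8}
$$

*(A tangent direction)* Let $Z$ be any matrix with $Z+Z^\top=N$, and put $V=(K+Z)D$. This matrix is tangent at $D$, because

$$
2\langle d_i,(K+Z)d_i\rangle=2\langle d_i,Kd_i\rangle+\|Kd_i\|^2=\|d'_i\|^2-\|d_i\|^2=0.
$$

By (6), $2\operatorname{tr}(KRZ^\top)=\operatorname{tr}(N(R'-R))$. Hence

$$
\begin{aligned}
0\le[V,V]&=\operatorname{tr}(NR)+2\operatorname{tr}(KRZ^\top)+\operatorname{tr}(ZRZ^\top)\\
&=\operatorname{tr}(NR')+\operatorname{tr}(ZRZ^\top).
\end{aligned} \tag{9}
$$

We now choose $Z$. We may scale $F$ by a positive constant and multiply $B,D,D'$ on the left by a common orthogonal matrix. By Proposition 1(b), we may thus assume that $R=(-1)\oplus\Theta$ with $\Theta\succeq I$. Write

$$
N=\begin{pmatrix}\nu&a^\top\\ a&N_1\end{pmatrix}
\qquad\text{and take}\qquad
Z=\begin{pmatrix}\nu/2&0\\ a&N_1/2\end{pmatrix}.
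$$

Since $N_1\succeq0$, inequality (7) yields

$$
\lambda_{\max}(N_1)\le\operatorname{tr}N_1\le\operatorname{tr}(\Theta N_1)\le\nu. \tag{10}
$$

In particular $\nu>0$, because $N\succeq0$ is nonzero. Also

$$
\operatorname{tr}(\Theta N_1^2)\le\lambda_{\max}(N_1)\operatorname{tr}(\Theta N_1)\le\nu^2,
$$

and therefore

$$
\operatorname{tr}(ZRZ^\top)=-\|a\|^2-\tfrac14\big(\nu^2-\operatorname{tr}(\Theta N_1^2)\big)\le0. \tag{11}
$$

By (9), both (8) and (11) are equalities. It follows that $a=0$ and that equality holds throughout (10).

*(Equality forces a plane rotation)* Equality in (10) means that $N_1=\nu yy^\top$ for a unit vector $y$ with $\Theta y=y$. After another orthogonal change of coordinates,

$$
N=\nu I_2\oplus0,\qquad R=R_0\oplus\Theta',\qquad R_0=\operatorname{diag}(-1,1).
$$

The last $n-2$ columns of $K$ vanish, and so do those of $KR$. Since $KR$ is symmetric, its last $n-2$ rows vanish too. Thus $K=K_0\oplus0$. Moreover,

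$$
\nu\operatorname{tr}(K_0R_0)=\operatorname{tr}(NR')-\operatorname{tr}(NR)=0.
$$

Let $J$ be the rotation of the plane by $\pi/2$. The symmetric traceless $2\times2$ matrices are spanned by $R_0$ and $JR_0$. Hence $K_0\in\operatorname{span}(I_2,J)$, and $L_0=I_2+K_0$ is a multiple of a rotation.

The map $L=L_0\oplus I$ preserves the length of every atom. Some atom has a nonzero component in the first two coordinates, because $D$ is invertible. So $L_0$ is itself a rotation. Its angle $\vartheta$ satisfies $\cos\vartheta\ne1$, since $D'\ne D$.

*(Excluding the rotation)* Consider the linear space $\mathcal L=\{D\Gamma D^\top:\Gamma\text{ diagonal}\}$. Since $DS'=L^{-1}B$, it contains

$$
D(S'-S)D^\top=(L^{-1}-I)R=\big((\cos\vartheta-1)R_0-\sin\vartheta\,JR_0\big)\oplus0.
$$

Next let $\Omega=J\oplus0$. The tangent matrix $\Omega D$ satisfies $[\Omega D,\Omega D]=\operatorname{tr}R_0=0$. The form is positive semidefinite on $\mathcal T_D$, so $[\Omega D,V]=0$ for every tangent $V$. This says that $\Omega DS=D\Gamma$ for some diagonal $\Gamma$. Hence $\mathcal L$ also contains $\Omega R=JR_0\oplus0$.

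These two elements are independent, so $\mathcal L$ contains $C\oplus0$ for every symmetric traceless $2\times2$ matrix $C$. Every nonzero such $C$ has rank two. As $D$ is invertible, we obtain a two-dimensional space of diagonal matrices in which every nonzero member has exactly two nonzero entries.

No such space exists. The support of a generic member is the union of all the supports, so this union has size two. The space then consists of all diagonal matrices on those two positions, including some of rank one. This contradiction shows that there is at most one spurious point.

*(The global minimizer)* Suppose that a spurious point $D$ exists, for any $n\ge1$. Then $B=DS$ is invertible and $\det B\det D<0$. By Proposition 1(d), a global minimizer $D^*$ has multiplier matrix $S^*\succeq0$. The equation $D^*S^*=B$ then gives $S^*\succ0$ and $\det B\det D^*>0$. Uniqueness of $D^*$ follows from (2). ∎

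## Detailed Proof of Proposition 3

*(Construction)* Divide the coordinates of $\mathbb R^{n+1}$ into $\ell s-2\tau$ blocks of size four and a possibly empty set of spare coordinates. Assign one block to each term of $P$. If variable $a$ occurs in $s_a$ terms, assign it $s-s_a$ private blocks. This uses all the blocks, because $\sum_as_a=3\tau$.

On each block place the four vectors

$$
h_0=(1,1,1,1),\quad h_1=(1,1,-1,-1),\quad h_2=(1,-1,1,-1),\quad h_3=(1,-1,-1,1).
$$

For each spare coordinate $i$, take the vector $4e_i$. Together these vectors form an orthogonal basis of $\mathbb R^{n+1}$, and each has norm at least $2$. Sort them into classes as follows.

- On the block of a term $\pm v_{a_1}v_{a_2}v_{a_3}$, put $\pm h_1,h_2,h_3$ into classes $a_1,a_2,a_3$, using the sign of the term.
- On a private block of $a$, put $h_1$ into class $a$, and leave $h_2,h_3$ unassigned.
- Put all the vectors $h_0$ and $4e_i$ into class $0$.

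The members of any one class have disjoint supports. Define a matrix $X$ with the following rows, in this order:

- for $a=1,\dots,\ell$, the sum of the $s$ members of class $a$;
- for each class $\{f_1,f_2,\dots\}$, including class $0$, the vectors $2s(f_j-f_1)$ with $j\ge2$;
- the vector $2sf$ for each unassigned $f$.

There are $n$ rows. Let $x_1,\dots,x_{n+1}$ be the columns of $X$. The entries are integers of absolute value at most $8s$, so $\|X\|\le M$. Members of class $0$ have entry sum $4$, and all other basis vectors have entry sum $0$. Hence $X\mathbf 1=0$.

*(Second and third moments)* Orthogonality of the basis gives $XX^\top=4sI_\ell\oplus C$ with $C\succeq16s^2I$. For a unit vector $v$ and $u=X^\top v$, we therefore have

$$
\|u\|^2\ge4s+12\|v''\|^2,\qquad\text{with }\|u\|^2=4s\text{ if }v''=0. \tag{12}
$$

For $\|v\|\le1$, define

$$
\gamma(v)=\sum_i\big(u_i^3-\|x_i\|^2u_i\big),\qquad u=X^\top v.
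$$

On each block, every row of $X$ has constant absolute value. Thus $\|x_i\|$ is constant on each block.

Suppose that $v''=0$. Then $u$ vanishes on the spare coordinates and sums to zero on each block, so $\sum_i\|x_i\|^2u_i=0$. The identity

$$
\sum_{i=1}^4(\alpha_1h_1+\alpha_2h_2+\alpha_3h_3)_i^3=24\alpha_1\alpha_2\alpha_3
$$

now gives $\gamma(v',0)=24P(v')$.

On the unit ball, the gradient $\nabla\gamma=\sum_i(3u_i^2-\|x_i\|^2)x_i$ has norm at most $2\sum_i\|x_i\|^3\le2M^3$. Hence

$$
|\gamma(v)-24P(v')|\le2M^3\|v''\|. \tag{13}
$$

*(Expansion along a ray)* Fix a unit vector $v$. The triangle inequality gives

$$
g_r(rv)\le M^2,\qquad \sqrt{g_r(tv)}\ge\sqrt{n+1}\,|t-r|-M\quad(t\ge0).
$$

Since $n+1\ge4$, every minimizing $t$ satisfies $|t-r|\le M$.

For any $t$ in this range, put $q_i=\|x_i\|^2-u_i^2\ge0$ and

$$
\xi_i=\|tv-x_i\|-(t-u_i)=\frac{q_i}{\|tv-x_i\|+t-u_i}.
$$

The denominator is within $4M$ of $2r$, and so is at least $r$. Since $\|q\|\le M^2$, we obtain

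$$
\|\xi\|\le M^2/r,\qquad\|\xi-q/(2r)\|\le2M^3/r^2.
$$

Using $\langle u,\mathbf 1\rangle=0$, we have

$$
g_r(tv)=\|(t-r)\mathbf 1-u+\xi\|^2=\|u\|^2-2\langle u,\xi\rangle+\|(t-r)\mathbf 1+\xi\|^2.
$$

Since $\gamma(v)=-\langle u,q\rangle$ and $\|u\|\le M$, the middle term is within $4M^4/r^2$ of $\gamma(v)/r$. The last term is nonnegative, and at $t=r$ it is at most $M^4/r^2$. Therefore

$$
\big|H_r(v)-r(\|u\|^2-4s)-\gamma(v)\big|\le5M^4/r. \tag{14}
$$

For $v''=0$, equations (12)–(14) give (4b). For general $v$ they give (4a), because $11r\epsilon^2-2M^3\epsilon\ge-M^6/r$ with $\epsilon=\|v''\|$. ∎

## Detailed Proofs for Overcomplete Dictionaries

Both proofs use the following realization of (3) as an instance of (1).

Take the points from Proposition 3, let $m\ge n+1$, and let every column of $D^{t-1}$ be $e_1$. Use the following signals (columns of $Y$) and codes (rows of $W$):

- the signal $(x_i-x_j)/r$ with code $e_i-e_j$, for $1\le i<j\le n+1$;
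- the signal $-\eta d_i^{t-1}$ with code $e_i$, for $1\le i\le m$.

The second group ensures $W^\top W\succeq I$. Together with the proximal term, it contributes the constant $\frac m2(1+\eta)^2$ on $\mathcal D$.

For the first group, apply the identity $\sum_{i<j}\|a_i-a_j\|^2=(n+1)\min_c\sum_i\|a_i+c\|^2$ to $a_i=rd_i-x_i$. The objective of (1) becomes

$$
\frac{n+1}{2r^2}\,\Phi(D)+\frac m2(1+\eta)^2,\qquad
\Phi(D)=\min_c\sum_{i=1}^{n+1}\|rd_i-x_i+c\|^2. \tag{15}
$$

The inner minimum is attained at $c(D)=-\frac r{n+1}\sum_{i\le n+1}d_i$. For fixed $c$, the minimum of the sum over unit atoms is $g_r(c)$. Consequently

$$
\Phi(D)\ge g_r(c(D)),\qquad\min_{\mathcal D}\Phi=\min_{\mathbb R^n}g_r. \tag{16}
$$

Write $P_{\min}$ for the minimum of $P$ on the unit sphere. Since $P$ is odd and homogeneous, this is also its minimum on the unit ball. Inequalities (4a) and (4b) give

$$
\big|r(\min g_r-4s)-24P_{\min}\big|\le6M^6/r. \tag{17}
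$$

### Proof of Theorem 4

Consider a graph with $k$ vertices, nonempty edge set $E$ and clique number $\omega$. Computing $\omega$ is NP-hard. The Motzkin–Straus theorem states that

$$
\max\Big\{\sum_{ab\in E}\pi_a\pi_b:\ \pi\ge0,\ \sum_a\pi_a=1\Big\}=\tfrac12(1-1/\omega).
$$

Following Nesterov (2003), introduce one variable for each vertex and each edge, and put

$$
P=\sum_{ab\in E}v_av_bv_{ab}.
$$

Suppose that the vertex variables of a unit vector have squared norm $\beta$. By Cauchy–Schwarz, the largest value of $P$ over the edge variables is $\sqrt{1-\beta}\,(\sum_{ab\in E}v_a^2v_b^2)^{1/2}$. Maximizing over the vertex variables gives $\beta\sqrt{1-\beta}\sqrt{(1-1/\omega)/2}$. The best choice is $\beta=2/3$, so

$$
24P_{\min}=-\mu(\omega),\qquad\mu(j)=24\sqrt{\tfrac2{27}\big(1-\tfrac1j\big)}.
$$

Since $24\sqrt{2/27}>6$, we have $\mu(j)-\mu(j-1)>3/k^2$ for $2\le j\le k$.

Apply Proposition 3 with

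$$
\ell=k+|E|,\qquad \tau=|E|,\qquad s=k,\qquad n+1=4(\ell s-2\tau),\qquad r=12k^2M^6.
$$

The error in (17) is then at most $1/(2k^2)$. An approximation of $\min g_r$ within $1/(k^2r)$ thus determines $\mu(\omega)$ within $3/(2k^2)$, and hence determines $\omega$.

By (15) and (16), it suffices to approximate the value of (1) within $(n+1)/(2k^2r^3)$. Here $k\le n=O(k^3)$, and $M$ and $r$ are bounded by fixed polynomials in $n$. This tolerance is therefore at least $n^{-\kappa}$ for an absolute constant $\kappa$, and the instance has all the stated properties. ∎

### Proof of Theorem 5

Put $k=\lfloor(n+1)/16\rfloor$. The claim is vacuous for $k\le2$, so let $k\ge3$.

*(A cubic with many minimizers)* Identify $\mathbb R^{2k}$ with $\mathbb C^k$, take indices modulo $k$, and define

$$
P(\zeta)=-\sum_j\operatorname{Re}\big(\zeta_j\zeta_{j+1}\overline{\zeta_{j+2}}\big).
$$

With $\zeta_j=a_j+\mathrm ib_j$, we have

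$$
\operatorname{Re}(\zeta_1\zeta_2\overline{\zeta_3})=a_1a_2a_3-b_1b_2a_3+a_1b_2b_3+b_1a_2b_3.
$$

Thus $\ell=2k$, $\tau=4k$ and $s=6$. Proposition 3 applies, because $4(\ell s-2\tau)=16k\le n+1$.

Let $\varrho_j=|\zeta_j|$ and $\psi(\varrho)=\sum_j\varrho_j\varrho_{j+1}\varrho_{j+2}$. Then $P(\zeta)\ge-\psi(\varrho)$, with equality when all phases vanish. So if $\zeta$ minimizes $P$ on the unit sphere, then $\varrho$ maximizes $\psi$ on the unit sphere of $\mathbb R^k$, and $\psi(\varrho)>0$.

The Lagrange condition $\nabla\psi(\varrho)=3\psi(\varrho)\varrho$ implies

$$
3\psi(\varrho)\,\varrho_{j+2}\ge\varrho_j\varrho_{j+1}.
$$

Some two consecutive moduli are positive, so all of them are. Equality in $P\ge-\psi$ then requires the phases to satisfy

$$
\theta_{j+2}=\theta_j+\theta_{j+1}\pmod{2\pi}\qquad\text{for all }j.
$$

Conversely, every solution of this system, combined with optimal moduli, gives a minimizer.

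The solutions correspond to the fixed points of $Q^k$ on $(\mathbb R/2\pi\mathbb Z)^2$, where $Q=\begin{pmatrix}0&1\\1&1\end{pmatrix}$. Their number is

$$
N_k=|\det(Q^k-I)|=(\varphi^k-1)\big(1-(-1/\varphi)^k\big)\ge\varphi^k-2.
$$

The phases are continuous on the compact set of minimizers. This set therefore splits into $N_k$ disjoint nonempty compact sets, one for each phase pattern.

*(Transfer to sphere fitting)* Embed these sets in the unit sphere of $\mathbb R^n$ by setting $v''=0$. Choose open neighborhoods $O_1,\dots,O_{N_k}$ in that sphere with disjoint closures. Their boundaries are nonempty, since the sphere is connected and $N_k\ge2$.

The function $24P(v')+\|v''\|^2$ attains its minimum $24P_{\min}$ exactly on the embedded sets. By compactness, it exceeds this minimum by some $\delta>0$ on all the boundaries $\partial O_j$.

Take $r\ge4M$ with $r>12M^6/\delta$. By (4a) and (4b), each $O_j$ contains a point at which $H_r$ is smaller than its infimum on $\partial O_j$.

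Let $\mathcal C_j=\{tv:t>0,\ v\in O_j\}$, and let $c_j$ minimize the coercive function $g_r$ on the closure of $\mathcal C_j$. Then

$$
c_j\in\mathcal C_j,\qquad g_r(c_j)<\min_{\partial\mathcal C_j}g_r.
$$

*(Transfer to dictionaries)* The point $c_j$ minimizes $g_r$ on its own ray, so $\|c_j\|\ge r-M>M$. In particular, it differs from every $x_i$.

Define $D_j\in\mathcal D$ by $d_i=(x_i-c_j)/\|x_i-c_j\|$ for $i\le n+1$, choosing any further atoms arbitrarily. The equation

$$
0=\nabla g_r(c_j)=2\sum_{i=1}^{n+1}(c_j-x_i+rd_i)
$$

shows that $c(D_j)=c_j$. Hence $\Phi(D_j)=g_r(c_j)$.

The sets $\mathcal U_j=\{D\in\mathcal D:c(D)\in\mathcal C_j\}$ are open and pairwise disjoint. The map $D\mapsto c(D)$ sends $\partial\mathcal U_j$ into $\partial\mathcal C_j$. By (16), the objective (15) is strictly smaller at $D_j$ than anywhere on the compact set $\partial\mathcal U_j$. These inequalities persist under small changes of $B$, so every nearby instance has a local minimizer in each $\mathcal U_j$.

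Finally, the function $B\mapsto\min_{\mathcal D}F$ is finite and concave, and hence differentiable almost everywhere. Each global minimizer $D$ supplies the supergradient $-D$, so the global minimizer is unique at every point of differentiability. Choose such a $B$ sufficiently close to the original one. At least $N_k-1\ge\varphi^k-3$ of the local minimizers are then non-global. ∎
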